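# A short convergence proof for the biobjective affine scaling algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Menezes and Maculan proposed an affine scaling algorithm with min-max direction for biobjective linear programming and stated that it converges to an efficient solution. We give a short, self-contained proof. It assumes a bounded feasible set, an interior starting point, and two objectives that are nonconstant on the feasible set and each have a unique minimizer. Their nondegeneracy hypothesis is not needed. Without uniqueness, the limit is still weakly efficient.

**Keywords:** biobjective linear programming; affine scaling algorithm; efficient solution; potential function.

**Mathematics Subject Classification (MSC):** 90C29, 90C05, 90C51.

## 1 Introduction

Dikin's method [1] solves a linear program by repeatedly minimizing the objective over an ellipsoid inscribed in the feasible set. Menezes and Maculan [5] adapt it to two objectives by choosing the point of the ellipsoid at which the smaller of the two decreases is largest. Their main result, Theorem 3.11, says that the iterates converge to an efficient solution.

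For one objective, convergence under primal nondegeneracy is due to Dikin [2]; see Vanderbei & Lagarias [11]. Tseng & Luo [8] show that the iterates converge without nondegeneracy. Tsuchiya [9] proves that the limit is optimal when the ellipsoid has radius 1/8, using a local version of Karmarkar's potential function. Tsuchiya & Muramatsu [10] allow steps of up to 2/3 of the distance to the boundary. Shorter proofs are given by Monteiro et al. [6] and by Saigal [7], who also treats slightly longer steps. For much longer steps the limit can fail to be optimal; see Mascarenhas [4]. These results do not cover the algorithm of [5], whose weights on the objectives vary between iterations and whose steps can come arbitrarily close to the boundary.

The only earlier argument we know for the biobjective theorem is the one in [5]. It rests on a quasi-Fejér inequality (their Lemma 3.10), a theorem of Drummond & Svaiter [3], and Dikin's theorem [2]. That inequality is false as stated, as Example 4.1 shows.

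The proof given here uses no outside convergence theorem, no dual estimates and no optimality conditions. It has two ideas. First, each step is bounded by a multiple of the decrease it produces, so the iterates converge. Second, if the limit were not weakly efficient, then at every late step one of the coordinates tending to zero would increase, and this would force a bounded potential to grow geometrically.

The first idea is that of Tseng & Luo [8], extended to two objectives. The potential is Tsuchiya's [9], used in the manner of [6, 7, 10]. What we add is the elementary inequality of Lemma 3.4, which uses the increasing coordinate to pay for a step of full radius.

Section 2 states the problem and the hypotheses, section 3 contains the algorithm and the proof, section 4 gives two examples, and section 5 concludes.

## 2 The problem

Let $A\in R^{m\times n}$ have rank $m$, with $0<m<n$, and let $b\in R^m$ and $c,d\in R^n$. The problem is

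$$
(P)\qquad \text{minimize } (c^Tx,\ d^Tx)\quad\text{subject to } x\in X=\{x\in R^n;\ Ax=b,\ x\ge 0\}.
$$

Write $X^0=\{x\in X;\ x>0\}$, and write $N(A)$ and $R(A^T)$ for the null space and the row space of $A$. All norms are Euclidean. Put

$$
\varphi(h)=\min\{c^Th,\ d^Th\}.
$$

A point $\hat x\in X$ is *efficient* if no $z\in X$ is at least as good in both objectives and strictly better in one. It is *weakly efficient* if no $z\in X$ is strictly better in both, that is, if $\varphi(\hat x-z)\le 0$ for all $z\in X$.

We keep the numbering of the hypotheses in [5]:

- (H1) $X$ is bounded;
- (H2) $X^0\neq\emptyset$;
- (H3) a starting point $x^0\in X^0$ is available;
- (H4) neither $c$ nor $d$ lies in $R(A^T)$;
- (H5) each objective has exactly one minimizer on $X$.

Their hypothesis (H6), nondegeneracy of the two single-objective problems, will not be used.

**Proposition 2.1** *Under (H5), every weakly efficient solution is efficient.*

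**Proof** Suppose that $\hat x\in X$ is not efficient. By symmetry, we may take $z\in X$ with $c^Tz<c^T\hat x$ and $d^Tz\le d^T\hat x$. Let $z'$ minimize $d^Tx$ on $X$. Then $d^Tz'<d^T\hat x$, since otherwise $z$ and $\hat x$ would be two distinct minimizers. For small $s>0$, the point $(1-s)z+sz'$ is strictly better than $\hat x$ in both objectives. ∎

## 3 The algorithm and its convergence

The following is Algorithm 3.8 of [5].

**Algorithm 3.1** *Start from $x^0\in X^0$. For $k=0,1,\dots$:*

1. *Put $X_k=\mathrm{diag}(x^k)$. Let $c_p$ and $d_p$ be the orthogonal projections of $X_kc$ and $X_kd$ onto $N(AX_k)$.*
2. *Let $v^k$ be the point of least norm on the segment $[c_p,d_p]$. If it is zero, take a single-objective step instead: put $v^k=c_p$ (or $v^k=d_p$, the choice being fixed in advance).*
3. *Put $\nu_k=\|v^k\|$, $u^k=v^k/\nu_k$ and $x^{k+1}=x^k-X_ku^k$.*
4. *Stop if $x^{k+1}$ has a zero coordinate.*

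Since $x_j^{k+1}=x_j^k(1-u_j^k)$ and $\|u^k\|=1$, every iterate is feasible. In computations, [5] stops once a coordinate falls below a tolerance. The convergence theorem concerns the sequence without this truncation. If the algorithm stops in step 4, its last point is regarded as the limit.

The segment in step 2 contains zero exactly when a convex combination of $c$ and $d$ lies in $R(A^T)$. This does not depend on $k$. The main case is therefore

$$
tc+(1-t)d\notin R(A^T)\quad\text{for all } t\in[0,1].\tag{$*$}
$$

Two facts about a single step are all that we need.

**Proposition 3.2** *Under $(*)$, every iteration satisfies*

$$
\varphi(x^k-x^{k+1})\ge \nu_k,\tag{1}
$$

$$
\varphi(h)\le \nu_k\,(u^k)^TX_k^{-1}h\quad\text{for all } h\in N(A).\tag{2}
$$

**Proof** As $v^k$ has least norm on the segment, $(v^k)^T(c_p-v^k)\ge0$. Hence $c^TX_ku^k=c_p^Tu^k\ge\nu_k$. The same holds for $d$, which gives (1).

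Write $v^k=tc_p+(1-t)d_p$. If $h\in N(A)$, then $X_k^{-1}h\in N(AX_k)$, so

$$
(v^k)^TX_k^{-1}h=t\,c^Th+(1-t)\,d^Th\ge\varphi(h).
$$

This is (2). ∎

The next lemma is the biobjective form of the estimate of Tseng & Luo [8].

**Lemma 3.3** *Assume (H1) and $(*)$, and suppose that the algorithm does not stop. Then $\Delta_k=\sum_{l\ge k}\nu_l$ is finite, $(x^k)$ converges to a point $\hat x\in X$, and there is a constant $M$ such that, for all $k$,*

$$
\|x^k-\hat x\|\le M\Delta_k\qquad\text{and}\qquad \Delta_k\le\varphi(x^k-\hat x).\tag{3}
$$

**Proof** Put $w^k=X_ku^k/\nu_k$ and $D=\{w\in N(A);\ c^Tw\ge1,\ d^Tw\ge1\}$. By (1), $w^k\in D$. By (2), every $w\in D$ satisfies $\|X_k^{-1}w\|\ge 1/\nu_k=\|X_k^{-1}w^k\|$. So $w^k$ minimizes $\|X_k^{-1}w\|$ on $D$.

We claim that $(w^k)$ is bounded. Otherwise, along a subsequence, $\|w^k\|\to\infty$ and $w^k/\|w^k\|\to r\ne0$, where $Ar=0$, $c^Tr\ge0$ and $d^Tr\ge0$. Either $c^Tr=0$ or $c^Tw^k\to\infty$, and likewise for $d$. Hence $w^k-r\in D$ for large $k$ in the subsequence. If $r_j\ne0$, then $w_j^k/r_j\to+\infty$, so eventually $|w^k_j-r_j|<|w_j^k|$. Thus $\|X_k^{-1}(w^k-r)\|<\|X_k^{-1}w^k\|$, contradicting minimality.

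Consequently $\|x^k-x^{k+1}\|\le M\nu_k$ for some $M$. By (1) and (H1), $\sum_k\nu_k<\infty$, so $(x^k)$ converges. Summing the last bound and (1) from $k$ onward gives (3). ∎

The following inequality controls a step of full radius. The product has $p$ factors, while the exponent on the right is $p+1$.

**Lemma 3.4** *Let $u_0\ge0$ and $u_1,\dots,u_p\in[0,1)$ satisfy $\sum_{j=0}^pu_j^2\le1$. If $\sigma=u_1+\dots+u_p+u_0/10>1$, then*

$$
\prod_{j=1}^p(1-u_j)\ \ge\ e^{1/(100\sigma)}\Big(1-\frac1\sigma\Big)^{p+1}.
$$

**Proof** Note that $p\ge1$. Let $L(s)=-\ln(1-s)=\sum_{i\ge1}s^i/i$, and put

$$
a=\max_{1\le j\le p}u_j,\qquad \theta=\frac1\sigma,\qquad \xi=a\sigma-1,\qquad \lambda=\frac{2\theta}{2-\theta}=\sum_{i\ge1}\frac{\theta^i}{2^{i-1}}.
$$

Then $\theta\le\lambda\le2\theta$ and $2\theta^2\le\lambda\le L(\theta)$.

For $i\ge2$ we have $\sum_{j=1}^pu_j^i\le a^{i-2}$. Therefore

$$
\sum_{j=1}^pL(u_j)\le\sigma+\frac12+\frac a3+\frac{a^2}4+\cdots\le\sigma+\frac12-\frac{2a}3+L(a).\tag{4}
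$$

From $\ln y\le y-1$ and $a-\theta=\theta\xi$,

$$
L(a)-2L(\theta)\le\frac{(1-\theta)^2}{1-a}-1=a-2\theta+\frac{\theta^2\xi^2}{1-a}.\tag{5}
$$

The Cauchy–Schwarz inequality, applied to the terms of $\sigma$ other than $a$, gives $(\sigma-a)^2\le(p-1+\frac1{100})(1-a^2)$. Since $(\sigma-a)^2=(\sigma^2-1)(1-a^2)+\xi^2$, this says that $\frac{\xi^2}{1-a^2}\le p+\frac1{100}-\sigma^2$. Hence

$$
\frac{\theta^2\xi^2}{1-a}\le\frac\lambda2\Big(\frac{2\xi^2}{1-a^2}-\frac{\xi^2}{1+a}\Big)\le\lambda\Big(p+\frac1{100}-\sigma^2\Big)-\frac{\theta\xi^2}4.\tag{6}
$$

Add (4), (5) and (6), and substitute $\sigma+\frac12=\lambda(\sigma^2-\frac14)$ and $a=\theta(1+\xi)$:

$$
\sum_{j=1}^pL(u_j)-2L(\theta)\le\lambda\Big(p+\frac1{100}-\frac14\Big)+\theta\Big(\frac{1+\xi}3-\frac{\xi^2}4-2\Big).
$$

The last term is largest at $\xi=2/3$, so it is at most $-\frac{14}9\theta\le-\frac79\lambda$. As $\frac14+\frac79>1+\frac2{100}$, the right side is at most

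$$
(p-1)\lambda-\frac{\lambda}{100}\le(p-1)L(\theta)-\frac{\theta}{100}.
$$

Exponentiating gives the result. ∎

We can now prove the theorem of Menezes and Maculan, without (H6).

**Theorem 3.5** *Under (H1)–(H4), the sequence generated by Algorithm 3.1 converges to a weakly efficient solution $\hat x$ of $(P)$. If (H5) also holds, then $\hat x$ is efficient.*

**Proof** By Proposition 2.1, it is enough to prove the first assertion.

Suppose first that $(*)$ fails. Then some $tc+(1-t)d$ is constant on $X$, and $0<t<1$ by (H4). So every feasible point is efficient. The iterates are those for the pair $(c,c)$ or $(d,d)$, which satisfies $(*)$ by (H4). They therefore stop or converge, by Lemma 3.3. From now on assume $(*)$.

If the algorithm stops with $x_j^{k+1}=0$, then $u^k$ is the $j$-th unit vector. For every $z\in X$, (2) gives $\varphi(x^{k+1}-z)\le-\nu_kz_j/x_j^k\le0$. So $x^{k+1}$ is weakly efficient.

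Otherwise, take $\hat x$, $\Delta_k$ and $M$ from Lemma 3.3. Put $Z=\{j;\ \hat x_j=0\}$, $B=\{j;\ \hat x_j>0\}$ and $q=|Z|$. By (3), the potential

$$
\Pi_k=\prod_{j\in Z}\frac{x_j^k}{\Delta_k}
$$

satisfies $0<\Pi_k\le M^q$. Suppose, for a contradiction, that $\varphi(\hat x-z)>0$ for some $z\in X$.

By (2),

$$
\frac{\varphi(\hat x-z)}{\nu_k}\le-\sum_{j\in Z}u_j^k\,\frac{z_j}{x_j^k}+\sum_{j\in B}u_j^k\,\frac{\hat x_j-z_j}{x_j^k}.
$$

The left side tends to $+\infty$, and the sum over $B$ is bounded. So for each large $k$ there is a $j\in Z$ with $u_j^k<0$. In particular, the set $J=\{j\in Z;\ u_j^k>0\}$ has at most $q-1$ elements.

Next, the ratio $(x_j^k-\hat x_j)/x_j^k$ equals $1$ for $j\in Z$ and tends to $0$ for $j\in B$. For large $k$, (3) and (2) therefore give

$$
1<\frac{\Delta_k}{\nu_k}\le(u^k)^TX_k^{-1}(x^k-\hat x)\le\sum_{j\in J}u_j^k+\frac{\|u_B^k\|}{10}=:\sigma\le n.
$$

Hence $\Delta_{k+1}/\Delta_k=1-\nu_k/\Delta_k\le1-1/\sigma$.

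Apply Lemma 3.4 to $u_0=\|u_B^k\|$ and the numbers $u_j^k$, $j\in J$, which are less than $1$ because $x^{k+1}>0$. Since $|J|+1\le q$,

$$
\prod_{j\in Z}\frac{x_j^{k+1}}{x_j^k}\ge\prod_{j\in J}(1-u_j^k)\ge e^{1/(100n)}\Big(1-\frac1\sigma\Big)^q\ge e^{1/(100n)}\Big(\frac{\Delta_{k+1}}{\Delta_k}\Big)^q.
$$

Thus $\Pi_{k+1}\ge e^{1/(100n)}\,\Pi_k$ for all large $k$, which contradicts $\Pi_k\le M^q$. ∎

## 4 Examples

The first example shows why the earlier argument had to be replaced rather than shortened.

**Example 4.1** Lemma 3.10 of [5] asserts that

$$
\|x^{k+1}-\hat x\|^2\le\|x^k-\hat x\|^2+\|x^{k+1}-x^k\|^2
$$

whenever $\hat x\in X$ is at least as good as every iterate in both objectives. Take

$$
A=[\,3\ \ 1\ \ 3\,],\qquad b=9,\qquad c=(0,1,15)^T,\qquad d=2c,\qquad x^0=(1,3,1)^T.
$$

Hypotheses (H1)–(H6) hold, and $\hat x=(3,0,0)^T$ minimizes both objectives. Here $v^0=c_p=(-6,-3,9)^T$, so $x^1-x^0=(2,3,-3)^T/\sqrt{14}$. Since $x^0-\hat x=(-2,3,1)^T$,

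$$
\|x^1-\hat x\|^2=\|x^0-\hat x\|^2+\|x^1-x^0\|^2+\frac4{\sqrt{14}}.
$$

The asserted inequality fails at $k=0$.

The second example shows that (H5) cannot be removed from the last assertion of Theorem 3.5.

**Example 4.2** Minimize $(x_1,\ x_1+x_2)$ subject to $x_1+x_3=1$, $x_2+x_4=1$ and $x\ge0$. Hypotheses (H1)–(H4) hold for any interior starting point. At every iteration, $c_p$ is supported on coordinates $1,3$ and $d_p-c_p$ on coordinates $2,4$. These vectors are orthogonal, so $v^k=c_p$ and $x_2^k=x_2^0>0$ for all $k$. The limit is not efficient, because lowering $x_2$ improves the second objective and leaves the first unchanged.

## 5 Concluding remarks

Theorem 3.5 proves the convergence statement of [5] under (H1)–(H5) alone. The choice $d=c$ is allowed in its first assertion. It shows that, under (H1)–(H4), Dikin's method with ellipsoids of radius one converges to an optimal solution of a linear program, degenerate or not. We do not know an earlier statement of this for radius one.

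The proof gives no bound on the number of iterations. It also does not estimate how far from efficient the last point is when the algorithm is stopped with a positive tolerance.
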